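\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toD}{\xrightarrow{\;\mathcal D\;}}

\begin{document}

\title[Noise Estimation by Integration by Parts]
{Noise Estimation in the Spiked Model by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit theorem of Ch\'etelat and Wells for their estimator of the noise in a
spiked covariance model is given a short proof. The main term of the estimation
error is a Gaussian divergence, so one integration by parts yields asymptotic
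normality together with the variance. No central limit theorem for spectral
statistics, interlacing or contour integration is needed. We obtain an exact normal
limit in place of the original two-sided bounds, correct the constants in those
bounds, and prove strong consistency for every finite limiting rank.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:I}

In the spiked model of \citet{Johnstone01}, a covariance matrix is a low rank
perturbation of $\sigma^2I$. Most procedures for this model need an estimate of the
noise $\sigma^2$. \citet{CW14}, henceforth CW, derived a closed-form estimator
$\tilde\sigma^2$ from an unbiased estimate of a covariance risk. Their main result on
it, Theorem~2 of their paper, concerns the regime where the dimension $p$ and sample
size $n$ satisfy $p/n\to c\in(0,1)$. It asserts that $\tilde\sigma^2$ is strongly
consistent, even when the rank is misjudged, and that $n(\tilde\sigma^2-\sigma^2)$
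lies between two asymptotically normal variables when the rank is estimated
consistently.

Their proof is the only one we know of. It compares the sample eigenvalues with those
of a white Wishart matrix by interlacing, applies the central limit theorem of
\citet{BS04} to two spectral statistics, and evaluates three double contour
integrals. The interlacing could be traded for the expansion of \citet{WSY14}, but
that route also rests on the Bai--Silverstein theorem and on contour integrals. A
central limit theorem for a different noise estimator is found in \citet{PLY17}.

We show that the form of $\tilde\sigma^2$ makes this machinery unnecessary. Apart from
a correction for the spikes,
\[
\tilde\sigma^2=\frac{\langle X,u(X)\rangle}{\dv u(X)},
\]
where $X$ is the data matrix and $u$ is an explicit vector field. The error is
therefore governed by the variable $Z$ that Stein's identity attaches to $u$, for
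which $\E[Zg(Z)]=\E[g'(Z)\,\partial_uZ]$. The derivative $\partial_uZ$ has three
terms, and it converges to a constant by the Mar\v cenko--Pastur law. Hence $Z$ is
asymptotically normal, and that constant is its variance. From random matrix theory we
take only the first-order limits of the sample eigenvalues and their joint density. No
result of CW is used.

The tools have a long history. The identity is due to \citet{Stein81}. Its use for
normal approximation is developed by \citet{Chatterjee09} and \citet{NP09}, and, in the
characteristic function form used here, by \citet{NO08} and \citet{LP09}. Related
treatments of spectral statistics include \citet{Johansson98}, \citet{LLW19} and
\citet{GM25}. Divergences like that of $u$ belong to the calculus of \citet{Haff79},
and \citet{CW19} apply Stein's identity to bound inverse Wishart moments. Similar
ratios measure temperature in statistical mechanics \citep{Rugh97}. For a general
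statistic, the work in these methods lies in inverting an operator, or finding its
approximate eigenfunctions, and controlling the error. Our observation is that for
$\tilde\sigma^2$ there is nothing to invert.

Our statement departs from the printed one in two ways, and both are forced
(Proposition~\ref{prop:NEC}). First, the printed variance
$2c(1+c)^2\sigma^4/(1-c)^4$ is incorrect, and the means also need correcting. Second,
consistency needs some bound on the estimated spikes. CW take them to be asymptotically
finite in their introduction, but leave this out of the theorem; we assume less than
that. In other respects our statement is stronger: it identifies the limit law, and
it needs none of their smoothness or integrability conditions.

Section~\ref{sec:C} recalls the estimator and puts it in divergence form.
Section~\ref{sec:P} states the theorem, Section~\ref{sec:A} draws a confidence
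interval from it, and Section~\ref{sec:D} has some comments. All proofs are in
Section~\ref{sec:L}.

\medskip\noindent\emph{Notation.}
We identify $n\times p$ matrices with $\mathbb R^{np}$, with inner product
$\langle M,N\rangle=\tr(M'N)$. For a vector field $u$ on this space, $\dv u$ is the
trace of its derivative and $\partial_u$ is differentiation in the direction $u$. The
spectral norm is $\|\cdot\|_2$. Limits are taken as $n\to\infty$.

\section{Construction}\label{sec:C}

Throughout, the rows of the $n\times p$ matrix $X$ are independent
$\mathrm N_p(0,\Sigma)$ vectors, where
\[
\Sigma=\diag(\gamma_1,\dots,\gamma_\rho,0,\dots,0)+\sigma^2I_p .
\]
As in CW's theorem, $p/n\to c\in(0,1)$, and the rank $\rho\ge0$, the noise
$\sigma^2>0$ and the spikes $\gamma_1>\dots>\gamma_\rho>\sqrt c\,\sigma^2$ are fixed.
We take $n>p$. Let $l_1>\dots>l_p>0$ be the eigenvalues of $S=X'X/n$, and write
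\[
q=n-p-1,\qquad T_j=\tr S^{-j},\qquad x_{kj}=\frac1{n(l_k-l_j)} .
\]
An estimator $\hat\Gamma$ of the spiked part enters only through its rank $\hat\rho$
and its positive eigenvalues $\hat\gamma_1,\dots,\hat\gamma_{\hat\rho}$.

\begin{defn}
The noise estimator associated with $\hat\Gamma$ is $\tilde\sigma^2=A/B$, where
\begin{equation}\label{eq:AB}
A=\frac q{np}T_1+\frac Rp,\qquad B=\frac q{n^2p}\big[(q-1)T_2-T_1^2\big],
\end{equation}
and, with $r=\hat\rho$,
\begin{align}
R={}&\sum_{k\le r}\hat\gamma_k\Bigg[\frac{qT_1}{n^2l_k}-\frac{q(q-1)}{n^2l_k^2}
-\frac{2q}n\sum_{j>r}\frac{x_{kj}}{l_j}
-3\sum_{\substack{i,j>r\\ i\ne j}}x_{ki}x_{kj}\Bigg]\notag\\
&+3\sum_{\substack{k,b\le r\\ k\ne b}}\sum_{j>r}x_{kj}
\big[\hat\gamma_bx_{bj}-(\hat\gamma_k-\hat\gamma_b)x_{kb}\big].\label{eq:R}
\end{align}
\end{defn}

This is the formula in Proposition~1 of CW, with the six terms that involve
$\hat\Gamma$ collected in $R$. The remaining terms all come from one vector field.

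\begin{lem}\label{lem:DIV}
On the matrices of rank $p$, let $u(X)=XS^{-2}/n$. Then
\[
\langle X,u\rangle=T_1,\qquad
\dv u=\frac{(q-1)T_2-T_1^2}n,\qquad
\partial_uS^{-j}=-\frac{2j}nS^{-j-2}.
\]
In particular, $A=\frac q{np}\langle X,u\rangle+\frac Rp$ and $B=\frac q{np}\dv u$.
\end{lem}

\section{Properties}\label{sec:P}

Dividing $S$, $\Sigma$ and $\hat\Gamma$ by $\sigma^2$ divides $\tilde\sigma^2$ by
$\sigma^2$, so it is enough to study $\sigma^2=1$. In that case Lemma~\ref{lem:DIV}
gives the exact decomposition
\begin{equation}\label{eq:DEC}
n(\tilde\sigma^2-1)=\frac1B\Big[\frac qp(Z+Q)+\frac npR\Big],
\end{equation}
where
\[
Z=\langle X\Sigma^{-1},u\rangle-\dv u,\qquad
Q=\sum_{k\le\rho}\frac{\gamma_k}{1+\gamma_k}(S^{-1})_{kk}.
\]
The fluctuations come from $Z$, while $Q$ and $R$ only shift the mean.

\begin{lem}\label{lem:CLT}
If $\sigma^2=1$, then $Z\toD\mathrm N(0,\kappa)$ with
$\kappa=2c(1+4c+c^2)/(1-c)^6$.
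\end{lem}

When the rank is overestimated, $R$ contains reciprocals of eigenvalue gaps that tend
to zero. The proof in CW does not treat these terms, since their Lemma~1(i) covers only
$k\le\rho$. The next bound is needed for this case alone.

\begin{lem}\label{lem:GAP}
Let $\sigma^2=1$ and $1\le r<p$. Let $e_m$ be the $m$th elementary symmetric
polynomial in the positive numbers $x_{kj}$, $k\le r$, $k<j\le p$, and put
$D=1+e_1+e_2$. Then $\E[D^{5/4}]\le\sqrt5\exp(r^2)$.
\end{lem}

To state the theorem, define for $k\le\rho$
\[
\theta_k=\frac{\gamma_k}{\sigma^2},\qquad
a_k=\frac{(\theta_k+1)(\theta_k+c)}{\theta_k},\qquad
\beta_k=\frac1{a_k}-\frac{(1-c)^2}{c\,a_k^2}-\frac{2\theta_k+3c}{(\theta_k+c)^2}.
\]

\begin{thm}\label{thm:MAIN}
In the setting of Section~\ref{sec:C}, the following hold.
\begin{enumerate}[(i)]
\item Suppose $\hat\rho$ converges a.s.\ to a finite constant $r$. If
$\|\hat\Gamma\|_2$ is a.s.\ bounded, or merely $O(n^{1/6})$, then
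$\tilde\sigma^2\to\sigma^2$ a.s. When $r\le\rho$, it suffices that
$\|\hat\Gamma\|_2=o(n)$ a.s.
\item Suppose $\hat\rho\to\rho$ a.s., and each $\hat\gamma_k$, $k\le\rho$, converges
a.s.\ to a finite constant $\bar\gamma_k$. Then
$n(\tilde\sigma^2-\sigma^2)\toD\mathrm N(\mu,v)$, where
\[
\mu=\sum_{k\le\rho}\Big[\frac{\gamma_k}{c(1+\theta_k)^2}+\beta_k\bar\gamma_k\Big],
\qquad
v=\frac{2(1+4c+c^2)}{c(1-c)^4}\,\sigma^4 .
\]
\end{enumerate}
\end{thm}

Thus the bounds $X_n^-\le n(\tilde\sigma^2-\sigma^2)\le X_n^+$ of CW hold, after
correction of the constants, with $X_n^-=X_n^+$. The two changes to their statement
cannot be avoided.

\begin{prop}\label{prop:NEC}\leavevmode
\begin{enumerate}[(i)]
\item If $\rho\ge1$, the choice $\hat\rho=1$, $\hat\gamma_1=nl_1$ satisfies the weak
regularity conditions of CW, but $\tilde\sigma^2$ is inconsistent.
\item Under the hypotheses of Theorem~\ref{thm:MAIN}(ii), no sequence
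$X_n^+\ge n(\tilde\sigma^2-\sigma^2)$ has a normal limit with variance
$v_0=2c(1+c)^2\sigma^4/(1-c)^4$.
\end{enumerate}
\end{prop}

\section{Application}\label{sec:A}

CW raise the possibility of confidence intervals for $\sigma^2$. An exact limit law
supplies them. Consider their spike estimators
\[
\hat\gamma_k=\sum_{j>\hat\rho}l_j\Big/\sum_{j>\hat\rho}\frac{l_j}{l_k-l_j},
\qquad k\le\hat\rho .
\]
Let $\hat\mu$ and $\hat v$ be $\mu$ and $v$ evaluated at $c=p/n$, $\rho=\hat\rho$,
$\sigma^2=\tilde\sigma^2$ and $\gamma_k=\bar\gamma_k=\hat\gamma_k$.

\begin{prop}\label{prop:CI}
If $\hat\rho\to\rho$ a.s.\ and $z$ is the standard normal quantile of order
$1-\alpha/2$, then the interval with endpoints
$\tilde\sigma^2-(\hat\mu\pm z\sqrt{\hat v})/n$ covers $\sigma^2$ with probability
tending to $1-\alpha$.
\end{prop}

\section{Comments}\label{sec:D}

Since our variance contradicts the printed one, we record a check that plays no part in
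the proofs. For $\sigma^2=1$, linearizing $n(A-B)$ in $T_1$ and $T_2$ gives the
statistic $c^{-1}\sum_jf(l_j)$ with $f(x)=(1+c)/x-(1-c)^2/x^2$. The function
$f(1+c-2\sqrt c\cos t)$ has cosine coefficients $f_k=-2kc^{k/2}$. The classical
variance formula $\frac12\sum_kkf_k^2$ for real ensembles then gives
$2c^{-2}\sum_kk^3c^k$, which equals $v$. The computation in CW scales the spectral
statistics by $n$ rather than by the dimension, and misevaluates a residue at a double
pole. Their means are affected too: for $\rho=0$ both equal $-\sigma^2/(1-c)^2$,
whereas $\mu=0$.

The correction matters in practice. On the same scale, the estimator of \citet{PLY17}
has asymptotic variance $2\sigma^4/c$. The variance $v$ exceeds this by the factor
$(1+4c+c^2)/(1-c)^4$, which is $52$ at $c=1/2$.

Finally, CW prove two other theorems: a risk identity that motivates the formula for
$\tilde\sigma^2$, and a minimax lower bound that does not involve it. We neither use
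nor reprove them.

\section{Technical Results and Proofs}\label{sec:L}

From now on $\sigma^2=1$, so that $\theta_k=\gamma_k$ and $\Sigma^{-1}\le I$.

\subsection{Proofs for Section \ref{sec:C}}

\begin{proof}[\bf Proof of Lemma \ref{lem:DIV}]
The first formula follows from $X'u=S^{-1}$. In a direction $V$, the derivative of $S$
is $\dot S=(X'V+V'X)/n$. For $V=u$ this is $2S^{-1}/n$, which commutes with $S$, and
the third formula follows. The derivative of $nu$ is the linear map
\[
V\mapsto VS^{-2}-XS^{-1}\dot SS^{-2}-XS^{-2}\dot SS^{-1}.
\]
A map $V\mapsto MVN$ has trace $\tr M\tr N$, and a map $V\mapsto MV'N$ has trace
$\tr(M'N)$. Taking the three terms in order,
\[
n\dv u=nT_2-(pT_2+T_2)-(T_1^2+T_2)=(q-1)T_2-T_1^2.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:P}}

We use three standard facts about the sample eigenvalues.\footnote{The almost sure
limits are usually stated for samples cut from one infinite array. For normal samples
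the coupling across $n$ is immaterial. Indeed $\sqrt{l_k}$ and
$p^{-1}\sum_jg(\sqrt{l_j})$, with $g$ bounded and Lipschitz, are
$O(n^{-1/2})$-Lipschitz in the standardized entries. Gaussian concentration and the
Borel--Cantelli lemma then upgrade convergence in probability to a.s.\ convergence.}

\begin{enumerate}[(a)]
\item The empirical distribution of $l_1,\dots,l_p$ a.s.\ converges weakly to the
Mar\v cenko--Pastur law $\nu$, which has mean $1$ and support
$[(1-\sqrt c)^2,(1+\sqrt c)^2]$ \citep{MP67,Silverstein95}. Off the support,
$G(z)=\int(x-z)^{-1}d\nu(x)$ satisfies $(1-c)G=1+zG+czG^2$, and to the right of it
\[
G(z)=\frac{1-c-z+\sqrt{(z-1-c)^2-4c}}{2cz}.
\]
\item Almost surely, $l_k\to a_k$ for $k\le\rho$, $l_{\rho+1}\to(1+\sqrt c)^2$ and
$l_p\to(1-\sqrt c)^2$ \citep[Theorem~1.1]{BaikS06}. Here
$a_1>\dots>a_\rho>(1+\sqrt c)^2$.
\item On the cone $l_1>\dots>l_p>0$, the eigenvalues have a density $h(l)$ proportional
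to
\[
\prod_jl_j^{q/2}\prod_{k<j}(l_k-l_j)
\int\exp\Big(-\frac n2\tr\big[\Sigma^{-1}O\diag(l)O'\big]\Big)\,dO,
\]
where $dO$ is Haar measure on the orthogonal group
\citep[Theorem~3.2.18]{Muirhead82}.
\end{enumerate}

Since $l_p$ stays away from zero, (a) gives $T_j/p\to m_j=\int x^{-j}d\nu$ a.s.
Inserting $G(z)=\sum_{j\ge0}m_{j+1}z^j$ in the quadratic equation and comparing
coefficients, we get
\[
m_1=\frac1{1-c},\quad m_2=\frac1{(1-c)^3},\quad
m_3=\frac{1+c}{(1-c)^5},\quad m_4=\frac{1+3c+c^2}{(1-c)^7}.
\]
Hence, almost surely,
\begin{equation}\label{eq:LLN}
A-R/p\to(1-c)m_1=1,\qquad B\to(1-c)^2m_2-c(1-c)m_1^2=1 .
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:CLT}]
By Lemma~\ref{lem:DIV}, $Z=\tr(\Sigma^{-1}S^{-1})-[(q-1)T_2-T_1^2]/n$ and
\[
K:=\partial_uZ=-\frac2n\tr(\Sigma^{-1}S^{-3})+\frac{4(q-1)}{n^2}T_4-\frac4{n^2}T_1T_3 .
\]
As $0\le T_3-\tr(\Sigma^{-1}S^{-3})\le\rho/l_p^3$, we have a.s.
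\[
K\to c\big[-2m_3+4(1-c)m_4-4cm_1m_3\big]=\kappa .
\]

A cutoff settles all questions of integrability. Fix a smooth, compactly supported
$\eta:\mathbb R\to[0,1]$ with $\eta(m_4)=1$, and let $\chi=\eta(T_4/p)$. Then
$\chi\to1$ a.s., and $\chi$ vanishes near every matrix of rank less than $p$. On the
support of $\chi$ we have $T_j/p\le(T_4/p)^{j/4}=O(1)$ for $j\le4$, and
$T_6\le T_4^{3/2}=O(n^{3/2})$. Thus, with nonrandom constants,
\begin{equation}\label{eq:CUT}
K\chi=O(1),\qquad
\partial_u\chi=-\frac8{np}\,\eta'(T_4/p)\,T_6=O(n^{-1/2}).
\end{equation}

For real $t$, the field $w=\chi e^{\ii tZ}u$, extended by zero, is smooth on
$\mathbb R^{np}$. It and its first derivatives grow at most polynomially, because for
fixed $n$ the matrix $S^{-1}$ is bounded on its support. Integrating by parts against
the normal density gives $\E\langle X\Sigma^{-1},w\rangle=\E\dv w$, that is,
\[
\E\big[Z\chi e^{\ii tZ}\big]=\E\big[(\ii tK\chi+\partial_u\chi)e^{\ii tZ}\big].
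\]
So $\psi_n(t)=\E[\chi e^{\ii tZ}]$ satisfies
\[
|\psi_n'(t)+\kappa t\psi_n(t)|\le|t|\,\E\big[|K-\kappa|\chi\big]+\E|\partial_u\chi| .
\]
By \eqref{eq:CUT} and bounded convergence, the right side tends to zero uniformly for
bounded $t$. Integrating the derivative of $e^{\kappa t^2/2}\psi_n(t)$ gives
$e^{\kappa t^2/2}\psi_n(t)-\psi_n(0)\to0$. Since $\E|1-\chi|\to0$, we conclude that
$\E[e^{\ii tZ}]\to e^{-\kappa t^2/2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:GAP}]
Over the $x_{kj}$ in the statement, let $\Pi=\prod(1+x_{kj})=\sum_{m\ge0}e_m$ and
$U=\max(1,\max x_{kj})$. Expanding the product shows that
$e_1e_m\le(m+1)e_{m+1}+mUe_m$. Therefore
\[
D^{3/2}\le(1+e_1)D\le1+(2+U)e_1+(3+2U)e_2+3e_3\le5U\Pi .
\]
Together with $D\le\Pi$, this gives $D^{5/4}\le\sqrt5\,U^{1/2}\Pi$.

We bound $\E[U^{1/2}\Pi]$ by a change of variables in the eigenvalue density, a
familiar device for log-gases \citep[see][]{BLS18}. Define $l\mapsto l^*$ by keeping
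$l_{r+1},\dots,l_p$ fixed and widening each scaled gap $g_k=n(l_k-l_{k+1})$, $k\le r$,
to
\[
g_k^*=1+\int_0^{g_k}\max(1,s^{-1/2})\,ds\ \in\ [g_k+1,\,g_k+2].
\]
This is a $C^1$ injection of the cone into itself. Its Jacobian is
$J=\prod_{k\le r}\max(1,g_k^{-1/2})$, and $J\ge U^{1/2}$ because the largest $x_{kj}$
is one of the $1/g_k$.

Now compare the three factors in (c) at $l^*$ and at $l$. The first does not decrease.
Each difference $l_k-l_j$ with $k\le r$ and $j>k$ grows by at least $1/n$, and the
others are unchanged, so the second is multiplied by at least $\Pi$. The eigenvalues
increase by at most $2r^2/n$ in total and $\Sigma^{-1}\le I$, so the third is
multiplied by at least $\exp(-r^2)$. Hence
\[
1\ge\int h(l^*)J\,dl\ge\exp(-r^2)\,\E[U^{1/2}\Pi].\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:MAIN}]
Being an integer, $\hat\rho$ a.s.\ equals its limit $r$ for all large $n$. We first show
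that if $r\le\rho$, then a.s.
\begin{equation}\label{eq:RLIM}
R=c\sum_{k\le r}\beta_k\hat\gamma_k+o(1)\,\|\hat\Gamma\|_2 .
\end{equation}
By (b), $x_{kj}=O(1/n)$ uniformly in $k\le r$ and $j\ne k$. So the second line of
\eqref{eq:R} is $O(\|\hat\Gamma\|_2/n)$, and restoring the terms $i=j$ in the first
line changes the bracket by $O(1/n)$. Next, $a_k-1-c=\theta_k+c/\theta_k$, so at
$z=a_k$ the square root in (a) is $\theta_k-c/\theta_k$, and
$G(a_k)=-1/(\theta_k+c)$. As $l_k$ stays separated from the other eigenvalues, (a) and
(b) give
\[
\sum_{j>r}x_{kj}\to\frac c{\theta_k+c},\qquad
\sum_{j>r}\frac{x_{kj}}{l_j}=\frac1{l_k}\sum_{j>r}\Big(\frac1{nl_j}+x_{kj}\Big)
\to\frac{c\,\theta_k}{(1-c)(\theta_k+c)^2}.
\]
The $k$th bracket in the first line of \eqref{eq:R} therefore tends to
\[
\frac c{a_k}-\frac{(1-c)^2}{a_k^2}-\frac{2c\,\theta_k}{(\theta_k+c)^2}
-\frac{3c^2}{(\theta_k+c)^2}=c\beta_k,
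\]
which proves \eqref{eq:RLIM}.

\medskip\noindent\emph{Part (i).}
By \eqref{eq:LLN}, we need only $R=o(n)$ a.s. For $r\le\rho$ this follows from
\eqref{eq:RLIM}. Let $r>\rho$. Each product of two $x$'s in \eqref{eq:R} is, up to
sign, a monomial of $e_2$, and each monomial occurs at most twice. Since $1/l_p$ is
a.s.\ bounded, $R=O(\|\hat\Gamma\|_2D)$ a.s. By Lemma~\ref{lem:GAP} and Markov's
inequality, $\mathrm P[D>\epsilon n^{5/6}]=O(n^{-25/24})$ for every $\epsilon>0$. The
Borel--Cantelli lemma gives $D=o(n^{5/6})$ a.s., and so $R=o(n)$.

\medskip\noindent\emph{Part (ii).}
The variable $n/(S^{-1})_{kk}$ is the squared distance from the $k$th column of $X$ to
the span of the others. The columns are independent, so for $k\le\rho$ it has the law
of $(1+\gamma_k)\chi^2_{n-p+1}$. From this and \eqref{eq:RLIM},
\[
\frac qpQ\to\frac1c\sum_{k\le\rho}\frac{\gamma_k}{(1+\gamma_k)^2},\qquad
\frac npR\to\sum_{k\le\rho}\beta_k\bar\gamma_k
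\]
in probability. Insert these limits, $B\to1$ and Lemma~\ref{lem:CLT} in
\eqref{eq:DEC}. By Slutsky's theorem the limit law is normal, with mean $\mu$ and
variance $(1-c)^2\kappa/c^2=v$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:NEC}]
\emph{Part (i).} For $\hat\rho<p$, the weak conditions ask that $\hat\gamma_k$ be a
$C^2$ function of the eigenvalues, and that $\hat\gamma_k/l_k$ and
$\partial\hat\gamma_k/\partial l_k$ have certain finite moments for each fixed $n$.
Here both equal the constant $n$. By \eqref{eq:LLN} and \eqref{eq:RLIM},
$\tilde\sigma^2\to1+a_1\beta_1$ a.s. Moreover $\beta_1<0$, since
$1/a_1<1/(\theta_1+c)<(2\theta_1+3c)/(\theta_1+c)^2$.

\emph{Part (ii).} If $X_n^+\toD\mathrm N(\mu^+,v_0)$, then comparing distribution
functions gives $(t-\mu^+)/\sqrt{v_0}\le(t-\mu)/\sqrt v$ for all $t$. Letting
$t\to\infty$ forces $v\le v_0$. But $v/v_0=(1+4c+c^2)/[c^2(1+c)^2]>1$.
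\end{proof}

\subsection{Proofs for Section \ref{sec:A}}

\begin{proof}[\bf Proof of Proposition \ref{prop:CI}]
By (a) and (b), almost surely $p^{-1}\sum_{j>\rho}l_j\to1$ and
$p^{-1}\sum_{j>\rho}l_j/(l_k-l_j)\to-a_kG(a_k)-1=1/\gamma_k$. Thus
$\hat\gamma_k\to\gamma_k$. Theorem~\ref{thm:MAIN}(i) then gives $\hat\mu\to\mu$ and
$\hat v\to v$, and the claim follows from Theorem~\ref{thm:MAIN}(ii) and Slutsky's
theorem.
\end{proof}

\end{document}
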